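# The Optimal Welfare–Fairness Trade-off in Multi-agent Bandits with Minimum Reward Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-agent multi-armed bandits in which social welfare is maximized while every agent is promised a fixed fraction of the mean reward of her best arm. Manupriya, Himanshu, Jagarlapudi and Ghalme (AAMAS 2025) obtained social welfare regret $\tilde O(\sqrt T)$ with fairness regret $\tilde O(T^{3/4})$. They asked whether the second bound can be lowered to $\sqrt T$.

Our algorithm, SurplusUCB, keeps their welfare guarantee and has fairness regret $\tilde O(\min\{T^{3/4},T^{2/3}\gamma^{-1/3}\})$. The parameter $\gamma$ is unknown to the algorithm, and it is positive exactly when fairness costs some welfare. On every fixed instance of this kind, the fairness exponent drops from $3/4$ to $2/3$ and the welfare regret is eventually negative.

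We also prove matching lower bounds. For every welfare regret budget from order $\sqrt T$ upwards, they determine the optimal fairness regret up to logarithmic factors, including its dependence on $\gamma$ and on the numbers of agents and arms. In particular, the two regrets cannot both be $\tilde O(\sqrt T)$.

## 1 Introduction

A learner in a stochastic multi-armed bandit (MAB) problem pulls one of $m$ arms in each of $T$ rounds and competes with the best arm. In the multi-agent version (MA-MAB) of Hossain et al. [5], each pull rewards $n$ agents, who may rank the arms differently. Maximizing total reward can then leave some agents with almost nothing. Manupriya et al. [10] therefore require that agent $i$ receive at least a fraction $C_i$ of the mean reward of her best arm.

To see why this requirement is hard to learn, imagine a broadcaster with a small audience group whose favourite genre is disliked by everyone else. The best fair schedule may never show that genre, because a compromise genre serves the group more cheaply. Yet the amount owed to the group depends on its favourite. The broadcaster can learn that amount only by giving up welfare.

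This paper rests on the observation that such exploration can be paid for in advance. If fairness costs welfare, then pulling the welfare-maximizing arm earns a surplus over the best fair policy. A short unfair period can finance enough exploration to make all later rounds much fairer.

### 1.1 Related Work

Most work on fair MA-MAB optimizes Nash social welfare [5, 6, 15] and imposes no explicit guarantees. The closest paper is [10], from which we take the model, both regret notions and the optimistic linear program. Optimistic programs were used earlier in constrained bandits [2]. The algorithm RewardFairUCB of [10] has welfare regret $\tilde O(nm\sqrt T)$ and fairness regret $\tilde O(n\max_iC_i\,T^{3/4}+nm\sqrt T)$. That paper also states separate $\Omega(\sqrt T)$ lower bounds, and leaves open both the fairness gap and a simultaneous lower bound. We know of no later improvement.

A threshold relative to an unknown best mean also appears in bandits with cost subsidy. There Sinha et al. [12] prove that cost regret plus quality regret is $\tilde\Theta(m^{1/3}T^{2/3})$ in the worst case, and Juneja et al. [7] give instance-dependent bounds. We borrow from [12] the idea of hiding the best mean on an expensive arm. Their benchmark is a single arm and their cost regret is clipped at zero in each round, so no surplus can be earned.

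Simchi-Levi and Wang [11] establish a trade-off between regret and estimation error, which is the mechanism behind our warmup. Aggarwal [1] proves a regret–violation trade-off for online learning with noisy constraint values. Building a budget before spending it on exploration is known from conservative bandits [13] and bilateral trade [3]. Our lower bounds for many agents use the moment-matching method of [4, 9], with Chebyshev polynomials as in [14].

### 1.2 Main Results and Organization of the Paper

Section 2 defines the model and the conflict parameter $\gamma$. Section 3 answers the question of [10] negatively with two arms. Section 4 presents SurplusUCB and its improved fairness guarantee. Section 5 proves that this guarantee is optimal up to logarithmic factors. Table 1 summarizes the results.

| | Social Welfare Regret | Fairness Regret | Remark |
|---|---|---|---|
| RewardFairUCB [10] | $\tilde O(\sqrt T)$ | $\tilde O(T^{3/4})$ | Attained on a fixed instance with $\gamma>0$ (Prop. 1) |
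| SurplusUCB (Sec. 4) | $\tilde O(\sqrt T)$ | $\tilde O(\min\{T^{3/4},T^{2/3}\gamma^{-1/3}\})$ | All feasible instances, $\gamma$ unknown |
| Optimal trade-off (Sec. 5) | $S$ | $\tilde\Theta(T^{2/3}+\min\{T/\sqrt S,\ T^{2/3}\gamma^{-1/3}\})$ | Also tight in $n$ and $m$ |
| Optimal trade-off under (U) (Secs. 3, 4.1) | $S\le T/16$ | $\tilde\Theta(T/\sqrt S)$ | Worst case under the sufficient conditions of [10] |

*Table 1: Summary of results. The dependence on $n$ and $m$ is suppressed, and $S$ is at least $\sqrt T$ times a logarithmic factor.*

## 2 Setting and Preliminaries

An instance $\langle A,C,T\rangle$ consists of an unknown matrix $A\in[0,1]^{n\times m}$, known fractions $C_i\in[0,1]$ and a known horizon $T$. In round $t$ the algorithm chooses a distribution $\pi^t\in\Delta_m$, pulls an arm $j^t\sim\pi^t$ and observes all $n$ rewards. The reward of agent $i$ has mean $A_{i,j^t}$ and is $\sigma$-sub-Gaussian, with $\sigma>0$ known. Rewards are drawn independently across agents and pulls. Bernoulli rewards have $\sigma=1/2$.

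We write $|x|_+=\max\{x,0\}$ and
$$b_i=C_i\max_jA_{i,j},\qquad w_j=\sum_iA_{i,j},\qquad W=\max_jw_j,\qquad \bar C=\sum_iC_i.$$
A policy $\pi$ is *fair* if $A\pi\ge b$, and an instance is *feasible* if it has a fair policy. In that case $\mathrm{OPT}$ denotes the largest value of $\langle w,\pi\rangle$ over fair policies. The sufficient conditions for feasibility in [10, Theorem 1] amount to
$$\bar C\le1\quad\text{or}\quad\max_iC_i\le1/m.\tag{U}$$
We assume (U) only where we say so.

**Definition 1 (Regrets [10]).** The social welfare regret and the fairness regret are
$$\mathcal R_{\rm SW}=\sum_{t=1}^T\big(\mathrm{OPT}-\langle w,\pi^t\rangle\big),\qquad \mathcal R_{\rm FR}=\sum_{t=1}^T\sum_{i=1}^n\big|b_i-\langle A_i,\pi^t\rangle\big|_+.$$

We call $|b_i-\langle A_i,\pi\rangle|_+$ the *shortfall* of agent $i$. One round adds at most $n$ to $\mathcal R_{\rm SW}$ and at most $\bar C$ to $\mathcal R_{\rm FR}$. As in [10], the welfare regret may be negative.

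**Definition 2 (Conflict).** The conflict of an instance is
$$\gamma=\gamma(A)=\min_{\pi\in\Delta_m}\max\Big\{\frac{W-\langle w,\pi\rangle}{n},\ \max_i\big(b_i-\langle A_i,\pi\rangle\big)\Big\}.$$

This is the value of a linear program, and the formula makes sense for every real matrix.

**Lemma 1.**
1. Any two real matrices satisfy $|\gamma(A)-\gamma(A')|\le2\max_{i,j}|A_{i,j}-A'_{i,j}|$.
2. A feasible instance satisfies $0\le\gamma\le(W-\mathrm{OPT})/n\le1$. Moreover, $\gamma>0$ if and only if $\mathrm{OPT}<W$.

The proof is in Appendix A. Throughout, $1/0=\infty$, and a tilde hides logarithmic factors in $n$, $m$ and $T$.

## 3 Warmup: Two Arms Case

We first show that any improvement of the exponent $3/4$ must depend on the instance.

**Theorem 1.** Let $n=m=2$, $C_1=C_2=1/2$ and $\sigma^2\le S\le T/16$. If an algorithm has $\mathbb E\mathcal R_{\rm SW}\le S$ on every instance, then on some instance
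$$\mathbb E\mathcal R_{\rm FR}\ge\frac{\sigma T}{64\sqrt S}.$$

The proof, in Appendix A, uses Gaussian rewards. An arm of low welfare can be sampled only $O(S)$ times, so a threshold determined by that arm remains uncertain by order $1/\sqrt S$.

Thus welfare regret $\tilde O(\sqrt T)$ forces fairness regret $\tilde\Omega(T^{3/4})$ in the worst case. Likewise, fairness regret $\tilde O(\sqrt T)$ forces welfare regret $\tilde\Omega(T)$. The hard instances here have conflict $O(1/\sqrt S)$, which leaves room to do better when the conflict is larger.

## 4 The Proposed Algorithm and Analysis

Both algorithms in this section pull every arm once in the first $m$ rounds. For $t>m$, let $N_j^t$ be the number of pulls of arm $j$ before round $t$. Let $\widehat A^t$ be the matrix of sample means, with column sums $\widehat w^t$. Define
$$\beta=\sigma\sqrt{2\log(2(n+1)mT^2)},\qquad\rho_j^t=\beta/\sqrt{N_j^t},$$
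$$\overline A^t_{i,j}=\widehat A^t_{i,j}+\rho^t_j,\qquad\underline A^t_{i,j}=\widehat A^t_{i,j}-\rho^t_j,\qquad\overline w^t_j=\widehat w^t_j+\sqrt n\,\rho^t_j.$$

Given estimated thresholds $\underline b$, we use program P2 of [10] with a narrower confidence radius in the objective:
$$\text{maximize }\langle\overline w^t,\pi\rangle\ \text{ over }\pi\in\Delta_m\quad\text{subject to}\quad\overline A^t\pi\ge\underline b.\tag{P2}$$
If P2 is infeasible, we play the uniform policy.

> **Algorithm 1: SurplusUCB.** The input is an integer $N\ge1$. The algorithm stops after round $T$.
>
> 1. Pull the arms in round-robin order, $N$ times each. From the resulting estimates compute
> $$r=\beta/\sqrt N,\qquad g=\gamma(\widehat A)-4r,\qquad K=\big(\beta|g|_+T/m\big)^{2/3},\qquad\hat\jmath\in\arg\max_j\widehat w_j.$$
> 2. If $K>N$, do the following.
>    - *Save:* pull arm $\hat\jmath$ for $\lceil2mK/g\rceil$ rounds.
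>    - *Spend:* pull every arm $\lfloor K\rfloor$ more times.
> 3. In each remaining round, play a solution of P2 with $\underline b_i=C_i\max_j\underline A^t_{i,j}$.

Steps 1 and 3 are essentially RewardFairUCB. The improvement comes from Step 2.

Think of $T$ reward vectors as drawn in advance for every arm. Let $G$ be the event that, for all $i$, $j$ and $s\le T$, the first $s$ samples of arm $j$ estimate $A_{i,j}$ within $\beta/\sqrt s$ and $w_j$ within $\beta\sqrt{n/s}$. The total reward of a pull is $\sigma\sqrt n$-sub-Gaussian. The sub-Gaussian tail bound and a union bound over $(n+1)mT$ events therefore give $\mathbb P(G^c)\le1/T$.

Since $j^t\sim\pi^t$ and $\sum_{s\le k}s^{-1/2}\le2\sqrt k$, the Cauchy–Schwarz inequality gives, for every $\tau\le T-m$,
$$\mathbb E\sum_{t=m+1}^{m+\tau}\langle\rho^t,\pi^t\rangle=\mathbb E\sum_{t=m+1}^{m+\tau}\rho^t_{j^t}\le2\beta\sqrt{m\tau}.\tag{1}$$

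The next lemma is the optimism argument of [10].

**Lemma 2.** Consider a feasible instance. On $G$, if $\underline b\le b$, then P2 is feasible and its solution $\pi^t$ satisfies
$$\mathrm{OPT}-\langle w,\pi^t\rangle\le2\sqrt n\,\langle\rho^t,\pi^t\rangle,\qquad|b_i-\langle A_i,\pi^t\rangle|_+\le b_i-\underline b_i+2\langle\rho^t,\pi^t\rangle.$$

*Proof.* An optimal fair policy $\pi^*$ satisfies $\overline A^t\pi^*\ge A\pi^*\ge\underline b$. Hence it is feasible for P2, and $\langle\overline w^t,\pi^t\rangle\ge\langle\overline w^t,\pi^*\rangle\ge\mathrm{OPT}$. The claims now follow from $\overline w^t\le w+2\sqrt n\rho^t$ and $\underline b_i\le\langle\overline A^t_i,\pi^t\rangle\le\langle A_i+2\rho^t,\pi^t\rangle$. ∎

The key point is that Step 2 pays for itself, although the algorithm does not know $\mathrm{OPT}$.

**Lemma 3.** Consider a feasible instance. On $G$,
$$\gamma-6r\le g\le\gamma-2r\qquad\text{and}\qquad w_{\hat\jmath}\ge\mathrm{OPT}+ng.$$
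The welfare regret of Step 2 is then at most $0$, even if the horizon interrupts it. It is at most $-nmK$ if the step is run to completion.

*Proof.* After Step 1 every entry of $\widehat A$ is within $r$ of the truth, so Lemma 1(1) gives the bounds on $g$. By Lemma 1(2),
$$w_{\hat\jmath}\ge W-2nr\ge\mathrm{OPT}+n(\gamma-2r)\ge\mathrm{OPT}+ng.$$
If Step 2 is entered, then $g>0$ and each saving round has regret at most $-ng$. Spending starts only after the saving rounds have contributed at most $-2nmK$, and it adds at most $nmK$. ∎

**Theorem 2.** On every feasible instance and for every $N\ge1$, SurplusUCB satisfies
$$\mathbb E\mathcal R_{\rm SW}\le nmN+4\beta\sqrt{nmT}+n.$$

**Theorem 3.** On every feasible instance and for every $N\ge\beta\sqrt{T/m}$, SurplusUCB satisfies
$$\mathbb E\mathcal R_{\rm FR}\le14\,\bar C\min\Big\{\frac{\beta T}{\sqrt N},\ \Big(\frac{m\beta^2T^2}{\gamma}\Big)^{1/3}\Big\}+\bar C(mN+1)+4n\beta\sqrt{mT}.$$

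Both proofs are in Appendix B. In outline, buying $K$ samples of every arm takes $O(mK/g)$ possibly unfair rounds. The remaining error in the thresholds then costs $O(\bar C\beta T/\sqrt K)$. Our choice of $K$ balances these two costs.

**Corollary 1.** Let $N=\lceil\sqrt T\max\{1,\beta/\sqrt m\}\rceil$. On every feasible instance,
$$\mathbb E\mathcal R_{\rm SW}=O\big(n(m+\beta^2)\sqrt T\big),$$
$$\mathbb E\mathcal R_{\rm FR}\le14\,\bar C\min\big\{\beta T^{3/4},\ (m\beta^2/\gamma)^{1/3}T^{2/3}\big\}+O\big(n(m+\beta^2)\sqrt T\big).$$
Moreover, for fixed $A$, $C$ and $\sigma$, the following hold as $T\to\infty$.

1. If $\mathrm{OPT}<W$, then $\mathbb E\mathcal R_{\rm FR}=O(T^{2/3}\log^{1/3}T)$, and $\mathbb E\mathcal R_{\rm SW}<0$ for all large $T$.
2. If $\mathrm{OPT}=W$ and only one arm has welfare $W$, then $\mathbb E\mathcal R_{\rm FR}=\tilde O(\sqrt T)$.

In particular, the fairness regret is $\tilde O(T^{2/3})$ on every fixed feasible instance with a unique welfare-maximizing arm. A sharper analysis of the earlier algorithm could not give this.

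**Proposition 1.** There is a fixed Bernoulli instance satisfying (U), with $\gamma>0$ and a unique welfare-maximizing arm, on which RewardFairUCB has $\mathbb E\mathcal R_{\rm FR}=\Omega(T^{3/4})$.

### 4.1 Fair Exploration under Condition (U)

The term $\bar CmN$ keeps the bound of Theorem 3 at order $T^{2/3}$ or more. Section 5 shows that this is unavoidable for general feasible instances. Under (U), exploration itself can be made nearly fair.

> **Algorithm 2.** The input is an integer $\tau\in[1,T]$. The algorithm stops after round $T$.
>
> 1. Pull every arm once.
> 2. In each of the next $\tau$ rounds, choose $j_i^t\in\arg\max_j\overline A^t_{i,j}$ for every agent. Play a policy with $\pi^t_{j_i^t}\ge C_i$ for all $i$.
> 3. Let $\underline b_i$ be the largest value of $C_i\underline A^t_{i,j_i^t}$ seen in Step 2. In each remaining round, play a solution of P2 with these thresholds.

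The policy in Step 2 exists by the construction in [10, Theorem 1]. If $\bar C\le1$, each agent places mass $C_i$ on her arm and the rest is placed arbitrarily. If $\max_iC_i\le1/m$, the uniform policy works.

**Theorem 4.** Under (U), Algorithm 2 satisfies
$$\mathbb E\mathcal R_{\rm SW}\le n(m+\tau+1)+4\beta\sqrt{nmT},\qquad\mathbb E\mathcal R_{\rm FR}\le8n\beta T\sqrt{m/\tau}+\bar C(m+1).$$

Fix $n,m\ge2$ and $\sigma$, and take $\tau$ proportional to $S$. Theorems 1 and 4 show that the optimal worst-case fairness regret under (U) is $\tilde\Theta(T/\sqrt S)$. This holds for all budgets $S$ between a large constant times $\beta\sqrt T$ and $T/16$.

## 5 Regret Lower Bounds

We now show that Theorem 3 is tight, even for Bernoulli rewards. Put $d=\lceil\log_2(10n)\rceil$ and $\kappa=10^{-6}$. We have not optimized constants. The first bound applies to every choice of fractions up to $1/2$, whether or not (U) holds.

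**Theorem 5.** Let $n\ge2$ and $m\ge4$. Fix $C$ with $\max_iC_i\le1/2$ and $c:=\bar C/n>0$. Let
$$0\le\gamma_0\le c/32,\qquad nm\le S\le\kappa\,n(mc^2T^2)^{1/3}/d^2.$$
Suppose an algorithm has $\mathbb E\mathcal R_{\rm SW}\le S$ and $\mathbb E\mathcal R_{\rm FR}\le F$ on all feasible Bernoulli instances with these fractions and $\gamma\ge\gamma_0$. Then
$$F\ge\frac{\kappa\,\bar C}{d^2}\min\Big\{T\sqrt{\frac{nm}{S}},\ \Big(\frac{mT^2}{\gamma_0}\Big)^{1/3}\Big\}.$$

The second bound places no restriction on welfare regret.

**Theorem 6.** Let $n\ge3$, $4\le m\le T$ and $C_i=3/4$ for all $i$. For every algorithm there is a feasible Bernoulli instance with $\gamma\ge1/192$ on which
$$\mathbb E\mathcal R_{\rm FR}\ge\kappa\,n(mT^2)^{1/3}/d^2.$$

*Proof outline.* The full proofs are in Appendix C. For Theorem 5, two arms differ in welfare by $n\lambda$, and the thresholds are set by other arms of much lower welfare. Unfairness earns surplus at a rate proportional to $\lambda$, so the low-welfare arms can be pulled only $O(S/n+\lambda F/\bar C)$ times. We choose $\lambda$ just large enough that the algorithm cannot afford to overpay the agents as a precaution. For Theorem 6, overpaying one group of agents underpays another, and exploration is itself unfair.

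Both proofs must raise the thresholds of many agents at once. A common shift would be detected by averaging over agents, so we draw the means from two priors whose first $d$ moments agree.

To combine the bounds, let $F^\star(S,\gamma_0)$ be the infimum of all $F$ with the following property. For every $C$, some algorithm has $\mathbb E\mathcal R_{\rm SW}\le S$ on all feasible instances and $\mathbb E\mathcal R_{\rm FR}\le F$ on those with $\gamma\ge\gamma_0$.

**Corollary 2.** Let $\sigma=1/2$, $n\ge3$, $m\ge4$, $T\ge m\beta^2$, $0\le\gamma_0\le1/192$ and $S\ge8n\beta\sqrt{mT}$. Then
$$F^\star(S,\gamma_0)=\tilde\Theta\left(n(mT^2)^{1/3}+n\min\Big\{T\sqrt{\frac{nm}{S}},\ \Big(\frac{mT^2}{\gamma_0}\Big)^{1/3}\Big\}\right).$$
SurplusUCB attains this rate for all $\gamma_0$ simultaneously.

## 6 Discussion and Future Work

With welfare regret $\tilde O(\sqrt T)$, the optimal fairness regret is $T^{3/4}$ when the conflict may be as small as $T^{-1/4}$. It decreases to $T^{2/3}$ as the conflict grows to a constant. This settles the questions of [10] on the fairness gap and on simultaneous lower bounds.

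Several questions remain. We have not determined the logarithmic factors, or the dependence on $n$, $m$ and $\gamma$ under (U) when $S$ exceeds $T^{2/3}$. Our lower bounds are minimax, so individual instances may allow smaller regret. Finally, the saving phase concentrates unfairness in one interval, and it would be useful to spread it over the horizon.

## A Missing Proofs From Sections 2 and 3

**Proof of Lemma 1.** Suppose every entry of $A$ changes by at most $r$. Then each of $W/n$, $\langle w,\pi\rangle/n$, $b_i$ and $\langle A_i,\pi\rangle$ changes by at most $r$. This proves part 1.

The first term in Definition 2 is nonnegative, so $\gamma\ge0$. Substituting an optimal fair policy gives $\gamma\le(W-\mathrm{OPT})/n$. If $\gamma=0$, a minimizer in Definition 2 is fair and has welfare $W$, so $\mathrm{OPT}=W$. ∎

**Proof of Theorem 1.** Put $\varepsilon=\sigma/(32\sqrt S)\le1/32$. Take Gaussian rewards of variance $\sigma^2$ with means
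$$A^0=\begin{pmatrix}\varepsilon&\varepsilon\\1&1/2\end{pmatrix},\qquad A^1=\begin{pmatrix}\varepsilon&5\varepsilon\\1&1/2\end{pmatrix}.$$
The uniform policy is fair in both instances. Let $M=\sum_t\pi_2^t$, whose expectation is the expected number of pulls of arm 2.

Under $A^0$, arm 1 is fair and $\mathcal R_{\rm SW}=M/2$. Hence $\mathbb E_0M\le2S$.

The Kullback–Leibler divergence between the two laws of the history is the sum over arms of the expected number of pulls times the divergence of one pull [8, Lemma 15.1]. Here it is at most $2S\cdot(4\varepsilon)^2/(2\sigma^2)=1/64$. By Pinsker's inequality the total variation distance is at most $1/8$, so $\mathbb E_1M\le2S+T/8\le T/4$.

Under $A^1$, the shortfall of agent 1 in round $t$ is at least $\varepsilon(3/2-4\pi_2^t)$. Therefore $\mathbb E_1\mathcal R_{\rm FR}\ge\varepsilon T/2$, as claimed.

The same proof covers larger $m$ and $n$, by adding copies of arm 2 and agents whose rewards are always zero. ∎

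## B Fairness and Social Welfare Regret Guarantees

The event $G^c$ contributes at most $n$ to the expected welfare regret and at most $\bar C$ to the expected fairness regret. In Step 3 of Algorithm 1 we have $\underline b\le b$ on $G$, so Lemma 2 applies. Theorems 2 and 3 are trivial when $mN\ge T$, so we assume $mN<T$ in their proofs.

**Proof of Theorem 2.** Step 1 contributes at most $nmN$. On $G$, Step 2 contributes at most $0$ by Lemma 3, and Step 3 contributes at most $2\sqrt n\sum_{t>m}\langle\rho^t,\pi^t\rangle$ by Lemma 2. Taking expectations and applying (1) finishes the proof. ∎

**Proof of Theorem 3.** Work on $G$ and put $H=\beta T/\sqrt{\max\{N,K\}}$.

Step 1 contributes at most $\bar CmN$.

If Step 2 is entered, then $0<g\le1$ and $K^{3/2}=\beta gT/m$. Hence $mK/g=H$ and $1\le mK\le H$. The step lasts at most $2H+1+mK\le4H$ rounds and contributes at most $4\bar CH$.

In Step 3 every arm has been pulled at least $\max\{N,K\}$ times, because $N+\lfloor K\rfloor\ge K$. Applying the confidence bound to the best arm of agent $i$ gives $b_i-\underline b_i\le2C_iH/T$. By Lemma 2, Step 3 contributes at most $2\bar CH+2n\sum_{t>m}\langle\rho^t,\pi^t\rangle$. Altogether, on $G$,
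$$\mathcal R_{\rm FR}\le\bar CmN+6\bar CH+2n\sum_{t>m}\langle\rho^t,\pi^t\rangle.\tag{2}$$

It remains to bound $H$. We always have $H\le rT=\beta T/\sqrt N$. Let $H_\gamma=(m\beta^2T^2/\gamma)^{1/3}$.

*Case 1: $\gamma\ge12r$.* Lemma 3 gives $g\ge\gamma/2$, so
$$H\le\beta T/\sqrt K=(m\beta^2T^2/g)^{1/3}\le2^{1/3}H_\gamma.$$

*Case 2: $\gamma<12r$.* The assumption on $N$ is equivalent to $r^4\le m\beta^2/T$, so
$$H\le rT\le(m\beta^2T^2/r)^{1/3}\le12^{1/3}H_\gamma.$$

Since $6\cdot12^{1/3}<14$, the theorem follows from (1) and (2). ∎

**Proof of Corollary 1.** The two displayed bounds follow from Theorems 2 and 3, using $2\beta\sqrt m\le m+\beta^2$.

For part 1, Lemma 1 gives $\gamma>0$, and $r\to0$ as $T\to\infty$. For large $T$ we therefore have $g\in[\gamma/2,1]$ on $G$. Then $K=\Theta((\beta T)^{2/3})$ exceeds $N$, and Steps 1 and 2 finish within $o(T)$ rounds. By Lemma 3, the bound of Theorem 2 improves by $\Omega((\beta T)^{2/3})$ and becomes negative.

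For part 2, let arm 1 be the unique maximizer and put $\delta=W-\max_{j\ne1}w_j>0$. Since $\mathrm{OPT}=W$, always pulling arm 1 is fair. Round $t$ then has fairness regret at most $\bar C(1-\pi_1^t)$ and welfare regret at least $\delta(1-\pi_1^t)$. Hence $\mathcal R_{\rm FR}\le\bar C\,\mathcal R_{\rm SW}/\delta$. ∎

**Proof of Proposition 1.** RewardFairUCB pulls each arm $\lceil\sqrt T\rceil$ times. It then maximizes $\sum_i\langle\overline A_i,\pi\rangle$ subject to $\langle\overline A_i,\pi\rangle\ge C_i\max_j\underline A_{i,j}$, using the radii $e_j=\sigma\sqrt{2\log(8mnT)/N_j^t}$. Take $C_1=C_2=1/2$ and
$$A=\begin{pmatrix}0.1&0.4&0.5\\0.9&0.5&0.1\end{pmatrix}.$$
Arm 1 is the unique welfare maximizer and is unfair, so $\gamma>0$.

The optimal fair policy is $(1/2,1/2,0)$. The constraint of agent 1 is tight with multiplier $1/3$, the constraint of agent 2 is slack, and arm 3 has reduced cost $-4/15$. This basis is primal and dual nondegenerate, so it gives the unique optimum under all sufficiently small perturbations of the data.

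By a union bound, all confidence intervals of the algorithm hold with probability at least $3/4$. By symmetry, $\widehat A_{1,3}\le1/2$ after exploration with probability at least $1/2$. Both events occur with probability at least $1/4$.

On their intersection, for large $T$, every later program is a small perturbation of the true one. So arm 3 is never pulled again, and
$$\langle A_1,\pi^t\rangle\le\langle\overline A_1,\pi^t\rangle=\tfrac12\underline A_{1,3}\le\tfrac14-\tfrac12e_3.$$
Since $b_1=1/4$ and $e_3=\Omega(T^{-1/4})$, the claim follows. ∎

**Proof of Theorem 4.** Work on $G$. Consider a round $t$ of Step 2 and write $j=j_i^t$. Since $\pi_j^t\ge C_i$ and $A\ge0$,
$$b_i\le C_i\overline A^t_{i,j}\le C_i\underline A^t_{i,j}+2\langle\rho^t,\pi^t\rangle,\qquad C_i\underline A^t_{i,j}\le C_iA_{i,j}\le\min\{b_i,\langle A_i,\pi^t\rangle\}.$$
So the shortfall of agent $i$ in this round is at most $2\langle\rho^t,\pi^t\rangle$. If Step 3 is reached, the same inequalities give
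$$0\le b_i-\underline b_i\le\frac2\tau\sum_{t=m+1}^{m+\tau}\langle\rho^t,\pi^t\rangle.$$
By (1), the right side has expectation at most $4\beta\sqrt{m/\tau}$. Lemma 2 and (1) now yield
$$\mathbb E\mathcal R_{\rm FR}\le\bar C(m+1)+4n\beta\sqrt{mT}+4n\beta T\sqrt{m/\tau}.$$
This implies the stated bound because $\tau\le T$. The welfare bound follows as in Theorem 2, charging $n$ for each of the first $m+\tau$ rounds. ∎

## C Lower Bounds

### C.1 Hiding a Raised Mean

**Lemma 4.** Let $0<\eta\le1/8$, $\varepsilon=\eta/d^2$ and $Q=1/(64\eta^2)$. There are finitely supported distributions $\mu_0$ and $\mu_1$ with the following properties.

1. The distribution $\mu_0$ is supported on $[\frac12-2\eta,\frac12]$.
2. The distribution $\mu_1$ is supported on that interval together with the point $\frac12+\varepsilon$, which has mass at least $5/8$.
3. Draw a bias from $\mu_0$ or from $\mu_1$, and toss a coin with that bias $\lfloor Q\rfloor$ times. The two laws of the tosses have total variation distance at most $1/(20n)$.

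*Proof.* Let $x_s=\cos(s\pi/d)$ for $0\le s\le d$, and let $y=1+d^{-2}$. Lagrange interpolation gives weights
$$\ell_s=\prod_{s'\ne s}\frac{y-x_{s'}}{x_s-x_{s'}}$$
such that $p(y)=\sum_s\ell_sp(x_s)$ for every polynomial $p$ of degree at most $d$. In particular $\sum_s\ell_s=1$.

The sign of $\ell_s$ is $(-1)^s$, which is also the value at $x_s$ of the Chebyshev polynomial of degree $d$. Taking $p$ to be that polynomial gives
$$\sum_s|\ell_s|=\cosh(d\operatorname{arccosh}y)\le\cosh\sqrt2<11/5,$$
where we used $\cosh u\ge1+u^2/2$. Thus $Z:=\sum_s|\ell_s|_+\le8/5$. The probability measures
$$\frac1Z\sum_s|\ell_s|_+\,\delta_{x_s}\qquad\text{and}\qquad\frac1Z\Big(\delta_y+\sum_s|-\ell_s|_+\,\delta_{x_s}\Big)$$
have equal moments up to order $d$. Let $\mu_0$ and $\mu_1$ be their images under $x\mapsto\frac12+\eta(x-1)$. Properties 1 and 2 follow.

For property 3, put $q=\lfloor Q\rfloor$ and encode the tosses as $z\in\{\pm1\}^q$. Given the bias $\xi$, their density relative to the uniform distribution is
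$$\prod_{s=1}^q(1+uz_s)=\sum_{V\subseteq[q]}u^{|V|}\prod_{s\in V}z_s,\qquad u=2\xi-1\in[-4\eta,4\eta].$$
Let $f_0$ and $f_1$ be the two mixture densities. Orthonormality of the monomials, the matching moments and the bound $16q\eta^2\le1/4$ give
$$\|f_1-f_0\|_2^2=\sum_{v>d}\binom qv\big(\mathbb E_{\mu_1}u^v-\mathbb E_{\mu_0}u^v\big)^2\le4\sum_{v>d}\frac{4^{-v}}{v!}\le4^{-d}.$$
The total variation distance is therefore at most $2^{-d-1}\le1/(20n)$. ∎

Below, some entries of $A$ are fixed and the others are *random*. Under $\mathbb P_0$, all random entries are drawn independently from $\mu_0$ before play begins. Under $\mathbb P_j$, the random entries of column $j$ are instead drawn independently from $\mu_1$. A regret bound that holds for every realization also holds in expectation under these laws. Let $T_j$ be the total number of pulls of arm $j$.

**Lemma 5.** Let $E\subseteq\{T_j\le Q\}$ be an event determined by the policies played and the arms pulled. Every random entry $A_{i,j}$ satisfies
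$$\mathbb P_j\big(E\cap\{A_{i,j}=\tfrac12+\varepsilon\}\big)\ge\mathbb P_0(E)-\tfrac{17}{40}.$$

*Proof.* Draw all rewards in advance. Under either law, the reward sequences of different entries are independent. By Lemma 4 and a union bound over agents, we can couple the two laws so that the first $\lfloor Q\rfloor$ reward vectors of arm $j$ agree with probability at least $19/20$. The other arms and the algorithm's randomness can be taken identical.

If these vectors agree and $E$ occurs under $\mathbb P_0$, then the two runs coincide. Hence $\mathbb P_j(E)\ge\mathbb P_0(E)-1/20$. Finally, $\mathbb P_j(A_{i,j}\ne\frac12+\varepsilon)\le3/8$. ∎

### C.2 Proof of Theorem 5

**Parameters.** Let $I$ be a set of $k=\lfloor n/2\rfloor$ agents with the largest fractions, and put $\Gamma=\sum_{i\in I}C_i$. Then $\bar C/3\le kc\le\Gamma\le k/2$. Define
$$B=\max\Big\{\frac Sn,\ \Big(\frac{\gamma_0\sqrt m\,T}{18000\,d^2}\Big)^{2/3}\Big\},\qquad\eta=\frac{\sqrt{m/B}}{300}.$$
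Since $B\ge m$, Lemma 4 applies. It gives $\varepsilon=\eta/d^2$ and $Q\ge1280B/m$. Set
$$\lambda=\frac{240B}{\varepsilon T}=\frac{72000\,d^2B^{3/2}}{\sqrt m\,T}.$$
The hypotheses on $S$ and $\gamma_0$ give $4\gamma_0\le\lambda\le c/4\le1/8$.

**Instances.** The rows of $A$ are
$$A_i=(0,\ C_i,\ \tfrac12,\ \text{random},\dots,\text{random})\quad(i\in I),\qquad A_i=(1,\ u,\ 0,\dots,0)\quad(i\notin I),$$
where $u=1-(\Gamma+n\lambda)/(n-k)\in[1/4,1]$. Thus $w_1=n-k$ and $w_2=w_1-n\lambda$. All random entries are at most $5/8$, so $w_j\le w_1-3n/16$ for $j\ge3$. Under $\mathbb P_0$ they are at most $1/2$, so $w_j\le w_1-n/4$.

Every realization is feasible, because the policy $(\frac12-\varepsilon,\frac12+\varepsilon,0,\dots,0)$ is fair.

Every realization also has $\gamma\ge\gamma_0$. Consider a policy with mass $x$ on arm 2 and mass $p$ on arms $3,\dots,m$. Its welfare is at most $W-n(\lambda x+3p/16)$. This is at most $W-n\gamma_0$ if $x\ge1/4$ or $p\ge c/5$. Otherwise, the agent with the largest fraction has shortfall at least $c/4-c/8\ge\gamma_0$.

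**Behaviour under $\mathbb P_0$.** Put
$$U=\sum_t|\pi_2^t-\tfrac12|_+,\qquad D=\sum_t|\tfrac12-\pi_2^t|_+,\qquad M=\sum_t\sum_{j\ge3}\pi_j^t.$$
Under $\mathbb P_0$ we have $b_i=C_i/2$ for $i\in I$, and $(\frac12,\frac12,0,\dots,0)$ is fair. Consequently
$$\mathcal R_{\rm SW}\ge n\lambda(U-D)+\frac{nM}4,\qquad\mathcal R_{\rm FR}\ge\Gamma D-\frac{kM}2.$$
Divide the first inequality by $n$ and add $\lambda/\Gamma$ times the second. Since $\lambda k/\Gamma\le1/4$, taking expectations gives
$$\lambda\,\mathbb E_0U+\tfrac18\mathbb E_0M\le\frac Sn+\frac{\lambda F}\Gamma.\tag{3}$$

Suppose for contradiction that $F<\Gamma\varepsilon T/240$. The right side of (3) is then at most $2B$, so
$$\mathbb E_0U\le\varepsilon T/120,\qquad\mathbb E_0M\le16B\le c\,\varepsilon T/60.$$
Moreover, some arm $j\ge4$ has $\mathbb E_0T_j\le16B/(m-3)\le64B/m$. By Markov's inequality, the event
$$E=\{U\le\varepsilon T/4,\ \ M\le c\,\varepsilon T/4,\ \ T_j\le Q\}$$
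has $\mathbb P_0(E)\ge1-\frac1{30}-\frac1{15}-\frac1{20}=\frac{17}{20}$.

**Regret under $\mathbb P_j$.** Fix $i\in I$. By Lemma 5, with probability at least $17/40$ the event $E$ occurs and $A_{i,j}=\frac12+\varepsilon$. In that case the total shortfall of agent $i$ is at least
$$|C_i(\varepsilon T-U)-M|_+\ge|3C_i-c|_+\,\varepsilon T/4.$$
Since $\sum_{i\in I}(3C_i-c)\ge2\Gamma$, we obtain $F\ge\mathbb E_j\mathcal R_{\rm FR}\ge\frac{17}{80}\Gamma\varepsilon T$, a contradiction.

Therefore
$$F\ge\frac{\Gamma\varepsilon T}{240}\ge\frac{\bar C\,T\sqrt{m/B}}{216000\,d^2}.$$
Substituting the two possible values of $B$ proves the theorem. ∎

### C.3 Proof of Theorem 6

**Instances.** Apply Lemma 4 with $\eta=(m/T)^{1/3}/128$, and put $a=\frac38+\frac38\varepsilon$. Split the agents into groups $I_1$ and $I_2$ of size $k=\lfloor n/3\rfloor\ge n/5$ each, and a remainder $I_3$ of size at least $n/3$. Split arms $3,\dots,m$ into sets $J_1$ and $J_2$, each of size at least $m/5$. The means are as follows.

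| | Arm 1 | Arm 2 | $J_1$ | $J_2$ |
|---|---|---|---|---|
| $I_1$ | $a+\frac1{16}$ | $a-\frac1{16}$ | random | $0$ |
| $I_2$ | $a-\frac1{16}$ | $a+\frac1{16}$ | $0$ | random |
| $I_3$ | $1$ | $\frac34$ | $0$ | $0$ |

Every threshold in $I_1\cup I_2$ is at least $\frac38-\frac32\eta$. It is at most $\frac38$, except that under $\mathbb P_j$ with $j\in J_h$, a threshold in $I_h$ may equal $a+\frac38\varepsilon$.

Put mass $\frac12+3\varepsilon$ on arm $h$ and the rest on arm $3-h$. Each agent in $I_h$ then receives $a+\frac38\varepsilon$, each agent in $I_{3-h}$ receives $\frac38$, and each agent in $I_3$ receives at least $\frac34$. So every realization is feasible.

Every arm other than arm 1 has welfare at most $w_1-n/12$. A policy with $\pi_1\le15/16$ therefore has welfare at most $W-n/192$. If $\pi_1>15/16$, an agent in $I_2$ receives at most $a-1/32$, so her shortfall is at least $1/32-2\eta\ge1/64$. Hence $\gamma\ge1/192$ in every realization.

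**Behaviour under $\mathbb P_0$.** Let $F$ be the largest expected fairness regret over all realizations. If $F>k\eta T$, the theorem holds, so assume $F\le k\eta T$.

Let $p_t$ be the mass of $\pi^t$ on $J_1\cup J_2$, and pair the agents of $I_1$ with those of $I_2$. Under $\mathbb P_0$, a pair receives at most $2a(1-p_t)+p_t/2\le2a-p_t/4$ in round $t$. Its thresholds sum to at least $\frac34-3\eta$, so its combined shortfall is at least $p_t/4-4\eta$. It follows that $\mathbb E_0\sum_tp_t\le20\eta T$.

Let $v_h$ be the row of an agent in $I_h$ with every random entry replaced by $5/8$, and put $Y_h=\sum_t\langle v_h,\pi^t\rangle$. Every coordinate of $v_1+v_2$ is at most $2a$, so $Y_1+Y_2\le2aT$. Hence some $h$ satisfies $\mathbb P_0(Y_h\le aT)\ge1/2$.

Choose $j\in J_h$ with $\mathbb E_0T_j\le100\eta T/m$. Markov's inequality gives
$$\mathbb P_0(T_j>Q)\le6400\,\eta^3T/m<1/20.$$
The event $E=\{Y_h\le aT,\ T_j\le Q\}$ thus has $\mathbb P_0(E)\ge9/20$.

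**Regret under $\mathbb P_j$.** Fix $i\in I_h$. By Lemma 5, with probability at least $1/40$ the event $E$ occurs and $b_i=a+\frac38\varepsilon$. Since $A_i\le v_h$, her total shortfall is then at least $\frac38\varepsilon T$. Summing over $I_h$ gives
$$F\ge\frac{3k\varepsilon T}{320}\ge\frac{\kappa\,n(mT^2)^{1/3}}{d^2}.\qquad∎$$

### C.4 Proof of Corollary 2

Here $\beta\ge1$, so $T\ge m$ and $S\ge8nm$.

For the upper bound, run SurplusUCB with
$$N=\Big\lceil\min\Big\{\frac S{4nm},\ \Big(\frac{\beta T}m\Big)^{2/3}\Big\}\Big\rceil.$$
The assumptions on $S$ and $T$ give $N\ge\beta\sqrt{T/m}$. By Theorem 2,
$$\mathbb E\mathcal R_{\rm SW}\le S/4+nm+4\beta\sqrt{nmT}+n\le S.$$
We also have
$$\frac{\beta T}{\sqrt N}\le2\beta T\sqrt{\frac{nm}S}+(m\beta^2T^2)^{1/3},\qquad mN\le(m\beta^2T^2)^{1/3}+m.$$
Theorem 3 and $\bar C\le n$ now give the claimed rate. The choice of $N$ does not involve $\gamma_0$.

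For the lower bound, Theorem 6 supplies the first term. If $S\le\kappa n(mT^2/4)^{1/3}/d^2$, then Theorem 5 with all $C_i=1/2$ supplies the second. For larger $S$ we have $T\sqrt{nm/S}=O(d\,(mT^2)^{1/3})$, so the second term is at most a logarithmic factor times the first. ∎
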